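# Optimal Model-Size Scaling Laws under Structured Covariance: Approximating Aligned Quadratic Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

In solvable models of feature learning, the model-size term of a scaling law is usually computed for one architecture. We determine its best possible order over all model classes, for a quadratic teacher aligned with a Gaussian covariance whose eigenvalues decay as $j^{-\beta}$. The teacher has power-law coefficients and width proportional to the dimension $d$. The eigenbasis is uniformly random, and the class is fixed beforehand. Away from a few boundary exponents, we find the optimal approximation error of classes of pseudo-dimension $P$, up to constants, for all $P$ between the effective dimension $r_{\rm eff}$ and $cd^2$. Sparse quadratic networks attain it, and dense ones miss it by a power of $d^2/P$. We also find the optimal law for linear models, up to logarithms when $\beta>1$. For $\beta<1$, the risk begins to decay at $P\asymp r_{\rm eff}$ with learned features and at $P\asymp r_{\rm eff}^2$ with fixed ones. For $\beta>1$ and $P\le d$, fixed random features are optimal among all classes up to logarithms. The results concern approximation, and we do not analyze training.

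**Keywords:** scaling laws, lower bounds, pseudo-dimension, sparse networks, multi-index model

## 1. Introduction

Empirical scaling laws split the loss into a term that decays with training and a term that decays with the number of parameters [10, 13]. Theory has reproduced the second term for sketched linear models [14] and for two-layer networks on isotropic inputs [3, 7, 18]. Each of these calculations fixes an architecture, so it does not tell us whether a different model could use the same parameters better.

We study this question in the anisotropic model of Yu, Vural, Tong and Erdogdu [23]:

$$y=\sum_{j=1}^r\lambda_j\big(\langle\theta_j,x\rangle^2-\sigma_j\big)+\epsilon,\qquad x\sim\mathcal N(0,\Sigma),\qquad \Sigma\theta_j=\sigma_j\theta_j. \tag{1.1}$$

Here $\epsilon$ is independent centered noise, and

$$\lambda_j\asymp j^{-\alpha},\qquad \sigma_j\asymp j^{-\beta},\qquad s:=2\alpha+2\beta-1>0. \tag{1.2}$$

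For a quadratic student of width $r_s$, the scaling law in [23] has approximation term $r_s^{-s}$. That student has $P=dr_s$ weights, so its model-size law is $(P/d)^{-s}$. The matching lower bound there is the Eckart–Young theorem, which applies only to low-rank quadratic forms. The same work identifies $r_{\rm eff}=\operatorname{tr}(\Sigma)/\|\Sigma\|_2$ as the intrinsic dimension of the problem and contrasts it with $r_{\rm eff}^2$ for kernel methods. Neither quantity appears in its model-size law. This leads us to ask:

*What is the smallest risk that any model of size $P$ can reach, and how much of the gain requires feature learning?*

Alignment makes the lower bound unusual. When the teacher rotates, the input law rotates with it. Different teachers are therefore judged in different $L^2$ norms, under nearly singular measures, and one nonlinear function could imitate many teachers on different regions of space.

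### 1.1. Our contributions

We assume that $r\asymp d$ and that the eigenbasis is uniformly random and independent of the model class. We exclude the boundary exponents listed in the theorems.

1. **A lower bound for every architecture.** In Section 3.1, we bound the risk of every class of pseudo-dimension $P$, for $r_{\rm eff}\lesssim P\le cd^2$. The predictors need not be smooth or bounded. The bound holds whatever data and compute are used to select a predictor from the class.
2. **A matching construction.** A sparse subnetwork of the student in [23] attains this bound up to constants. For $\alpha<1/2$, it reaches risk of order $r_s^{-s}$ with $O(r_s^2(d/r_s)^{(1-\beta)_+})$ weights in place of $dr_s$.
3. **The value of feature learning.** In Section 3.2, we determine the optimal law for linear models with features of polynomial growth, up to logarithms when $\beta>1$. For $\beta<1$, this gives a separation between $r_{\rm eff}$ and $r_{\rm eff}^2$ parameters. For $\beta>1$, the separation is at most logarithmic if $\alpha<1/2$ or $P\le d$.

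Approximation by classes of bounded pseudo-dimension goes back to Maiorov and Ratsaby [15]. Dimension lower bounds for linear methods appear in [11, 12] and, for spiked Gaussian inputs, in [21]. Those lower bounds are proved under one input law shared by all targets. Lazy training of quadratic networks is studied in [5], and particular kernels and random features under power-law inputs in [17, 22]. The optimal laws of [4] concern sample size on isotropic data. To our knowledge, no architecture-independent model-size law was known for (1.1).

Our lower bounds borrow the integration by parts behind the van Trees inequality [6], which Wahl [20] combined with group invariance to study PCA. Our upper bounds use the Gaussian range-finder calculation of [8].

## 2. Problem Setting

**Assumption 1 (Aligned teacher in a random basis)** *The matrix $U=[\theta_1,\dots,\theta_d]$ is Haar distributed on $O(d)$, and $\Sigma=UDU^\top$ with $D=\operatorname{diag}(\sigma_1,\dots,\sigma_d)$. The sequences $(\lambda_j)_{j\le r}$ and $(\sigma_j)_{j\le d}$ are nonincreasing and satisfy (1.2) with $\alpha,\beta>0$. Moreover, $r\le d$ and $r\asymp d$.*

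Write $f_U^*(x)=\mathbb E[y\mid x]$. The excess risk of a predictor $f$ and the approximation error of a class $\mathcal F$ are

$$R_U(f)=\tfrac12\mathbb E_x\big(f(x)-f_U^*(x)\big)^2,\qquad \mathcal E(\mathcal F)=\mathbb E_U\inf_{f\in\mathcal F}R_U(f).$$

The class may depend on both spectra. Like the student in [23], it may not depend on $U$, since otherwise the single function $f_U^*$ would suffice. To avoid questions of measurability, we take classes to be countable sets of Borel functions. For the networks and linear spaces below, restricting to rational parameters does not change $\mathcal E$.

**Model size.** The pseudo-dimension $\operatorname{Pdim}(\mathcal F)$ is the VC dimension of the indicators
$$\chi_f(x,t)=\mathbb 1\{t<f(x)\},\qquad f\in\mathcal F.$$
It is at most $B$ for a model stored in $B$ bits, and at most $P$ for a linear space of dimension $P$. It is $O(N)$ for a two-layer quadratic network with $N$ weights [1, Theorem 8.3], and $O(NL\log N)$ for a ReLU network with $N$ weights and $L$ layers [2]. We define

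$$\mathcal R_{\rm all}(P)=\inf\{\mathcal E(\mathcal F):\operatorname{Pdim}(\mathcal F)\le P\}.$$

We define $\mathcal R_{\rm lin}(P)$ as the same infimum over linear spans of $P$ functions of polynomial growth. This covers random feature and linearized models with $P$ trained coefficients. Frozen features are not counted.

**Sparse student.** Given fan-ins $p_j\le d$, fixed in advance, the sparse student is

$$\hat y(x)=\sum_j\Big(\sum_{i\le p_j}W_{ij}x_i\Big)^2-b. \tag{2.1}$$

Up to scaling, this is the student of [23] with neuron $j$ connected only to the first $p_j$ input coordinates.

Throughout, we write

$$a=2\alpha+\beta,\qquad \bar\beta=\max\{\beta,1\},\qquad d_{\rm eff}=d^{(1-\beta)_+}.$$

For $\beta\ne1$ we have $d_{\rm eff}\asymp r_{\rm eff}$. Constants depend only on $\alpha$, $\beta$ and the constants in Assumption 1.

## 3. Main Result: Optimal risk at a given model size

### 3.1. Arbitrary architectures

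**Theorem 1** *Let Assumption 1 hold with $\beta\neq1$ and $a\ne1+\bar\beta$. There is $c>0$ such that, for every integer $P$ with $d_{\rm eff}\le P\le cd^2$,*

$$\mathcal R_{\rm all}(P)\asymp\Phi(P):=\begin{cases}
(P/d_{\rm eff})^{-\frac{s}{1+\beta}}, & a<1+\bar\beta,\ \ \beta<1,\\[2pt]
P^{-s/2}, & a<1+\bar\beta,\ \ \beta>1,\\[2pt]
d_{\rm eff}\,P^{-\bar\beta}, & a>1+\bar\beta,\ \ P\le d,\\[2pt]
d^{-\beta}(P/d)^{-(a-1)}, & a>1+\bar\beta,\ \ P\ge d.
\end{cases} \tag{3.1}$$

*The upper bound is attained by a sparse student (2.1) with at most $P$ parameters.*

**Remark 2** *The theorem has the following consequences.*

- *Any learner whose output is stored in $P$ bits, with a decoder independent of $U$, has expected excess risk $\gtrsim\Phi(P)$ in this range. ReLU networks of bounded depth can improve on (3.1) by at most logarithmic factors.*
- *For $P\ge d$, the dense law $(P/d)^{-s}$ exceeds $\Phi(P)$ by a positive power of $d^2/P$. Yet every decay exponent in (3.1) is smaller than $s$. The dense network has the steeper scaling curve and the larger risk.*
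- *When $a<1+\bar\beta$, the risk is governed by how many features fit in the model. When $a>1+\bar\beta$, it is governed by how accurately the leading features are stored. The exponent then changes at $P\asymp d$, where the first neuron becomes dense.*

The upper bound uses the fact that a direction of large variance can be read from a few generic coordinates. The lower bound follows from the next statement, which isolates the features with indices of order $k$.

**Proposition 3 (Single-scale lower bound)** *Under Assumption 1, there are constants $A,c_1>0$ with the following property. Let $k,m,P\ge1$ be integers with $Ak\le m\le r/2$ and $P\le c_1k^2(m/k)^{\min\{a,1\}}$. Then*

$$\mathcal R_{\rm all}(P)\gtrsim\min\big\{k^{-s},\ k^{2-a}m^{1-\beta}/P\big\}.$$

To handle the moving input law, we split the input into a base point and a small isotropic noise. After smoothing over the noise, an accurate predictor must have a gradient that correlates with the teacher's gradient. We draw $k$ base points and rotate the eigenbasis by a random rotation that fixes all of them. The noise distributions around these points stay the same, while the teacher's gradients are randomized. The best correlation available in the class is then a supremum under a single measure, which the pseudo-dimension controls.

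### 3.2. Fixed features

**Theorem 4** *Let Assumption 1 hold with $\beta\ne1$ and $\alpha\neq1/2$, and set*

$$\Phi_{\rm lin}(P)=\big(d_{\rm eff}^2\,P^{-\bar\beta}\big)^{\min\{1,\,s/(2\beta)\}}.$$

*There is $c>0$ such that, for every integer $P$ with $d_{\rm eff}^2\le P\le cd^2$,*

$$\Phi_{\rm lin}(P)\lesssim\mathcal R_{\rm lin}(P)\lesssim\Phi_{\rm lin}(P)\times\begin{cases}1,&\beta<1,\\ \log^\beta(eP),&\beta>1.\end{cases}$$

*The upper bound is attained by a constant feature together with Gaussian random quadratic features.*

For $\beta<1$, every such linear model of dimension $O(d_{\rm eff}^2)$ has risk bounded away from zero. A sparse student of size $d_{\rm eff}^2$ already has risk polynomially small in $d$. For $\beta>1$, we have $\Phi_{\rm lin}=\Phi$ whenever $\alpha<1/2$ or $P\le d$. If instead $\alpha>1/2$ and $P>d$, then $\Phi_{\rm lin}/\Phi=(P/d)^{2\alpha-1}$.

For $\alpha<1/2$ and $1\le k\ll d$, the sizes needed for risk of order $k^{-s}$ are as follows.

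| Model | $\beta<1$ | $\beta>1$ |
|---|---|---|
| Dense student [23] | $k^2\,(d/k)$ | $k^2\,(d/k)$ |
| Best linear model | $k^2(d/k)^{2-2\beta}$ | $k^2$, up to logarithms |
| Best of all classes | $k^2(d/k)^{1-\beta}$ | $k^2$ |

In this regime, the dense student needs more trained parameters than random features once $\beta>1/2$, up to the logarithms shown.

## 4. Conclusion

We determined how far the model-size term of the anisotropic quadratic scaling law can be improved, under Assumption 1 and away from boundary exponents. The effective dimension is the size at which the optimal risk starts to decay, and its square plays that role for linear models. The boundary cases remain open, as does the logarithmic gap in Theorem 4.

**Training the optimal model.** Our sparse weights are constructed from the teacher and the covariance. We make no claim about the samples or time needed to find them. Whether online SGD on the masked network (2.1) reaches (3.1) is a natural next question.

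## Appendix A. Preliminaries for Proofs

**Proof organization.** This section contains the reduction and the lemmas used in the lower bounds. Section B proves Proposition 3 and the lower bound in Theorem 1. Section C proves the lower bound in Theorem 4. Section D proves both upper bounds.

**Notation and standard facts.** Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$. For $I\subset[d]$, let $\mathbb R^I$ be the coordinate subspace and $\Pi_I$ its projector. For a subspace $T$, elements of $O(T)$ act as the identity on $T^\perp$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, using the Frobenius norm for matrices. We use two published results.

- **(F1)** Consider a countable class of indicators of VC dimension at most $P$, where $P\ge1$, and any probability measure $\nu$. Its $L^2(\nu)$ covering number at radius $t\le1$ is at most $(C/t)^{2P}$ [9]. By Dudley's inequality [19, Chapter 8], a centered process on this class with sub-Gaussian increments of scale $\kappa\|\chi-\chi'\|_{L^2(\nu)}$ has expected supremum at most $C\kappa\sqrt P$.
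- **(F2)** If $V$ is Haar on $O(p)$ with $p\ge3$, then $\langle B,V\rangle$ is centered and sub-Gaussian with scale $C\|B\|_F/\sqrt p$. This follows from concentration on each component of $O(p)$ [16, Theorem 5.17], since $V$ has mean zero on each component.

### A.1. Splitting off an isotropic noise

Since $\alpha>0$, we can fix an integer $A\ge6$ such that $\lambda_{(A-2)k}\le\lambda_{3k}/2$ whenever $Ak\le r$. Given integers $k,m$ with $Ak\le m\le r/2$, and $0<\rho\le\sigma_{2m}/2$, set

$$J=\{k+1,\dots,Ak\},\qquad I=J\cup\{m+1,\dots,2m\}.$$

If $U_0$ is Haar on $O(d)$ and $U$ is independent and Haar on $O(\mathbb R^I)$, then $U_0U$ is Haar on $O(d)$. Also $R_{U_0U}(f)=R_U(f\circ U_0)$. Composition with $U_0$ preserves pseudo-dimension, linear dimension and polynomial growth. Conditioning on $U_0$, we may therefore assume in both lower bounds that $U$ is Haar on $O(\mathbb R^I)$.

Let $u\sim\mathcal N(0,D-\rho\Pi_I)$, $z\sim\mathcal N(0,\Pi_I)$ and $U$ be independent. Since $U\Pi_IU^\top=\Pi_I$, we can represent the input as

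$$x=Uu+\sqrt\rho\,z. \tag{A.1}$$

The coordinates of $u$ are independent, and those in $J$ have variance of order $\sigma_k$.

Fix any measurable choice $U\mapsto f_U\in\mathcal F$ and put $\delta=\|f_U(x)-f_U^*(x)\|_{L^2}$. The class is countable, so such choices bring $\delta^2/2$ arbitrarily close to $\mathcal E(\mathcal F)$. It suffices to bound $\delta$ from below, and we may assume that it is finite.

### A.2. Auxiliary lemmas

**Lemma 5 (Spread of the teacher)** *Let $H\subset\mathbb R^J$ have codimension at most $k$ in $\mathbb R^J$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the compression of $\Lambda$ to $H$, with mean $\bar\mu$. Then*

$$\sum_{i<j}(\mu_i-\mu_j)^2\gtrsim k^2\lambda_k^2,\qquad \sum_i(\mu_i-\bar\mu)^2\gtrsim k\lambda_k^2.$$

**Proof** By Cauchy interlacing, $\mu_i\ge\lambda_{3k}$ for $i\le k$, and $\mu_i\le\lambda_{(A-2)k}\le\lambda_{3k}/2$ for $i>(A-3)k$. Since $\dim H\ge(A-2)k$, both groups have at least $k$ members. This proves the first bound. The second sum equals the first divided by $\dim H\le Ak$. ∎

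**Lemma 6 (Integration by parts)** *Let $h(u)$ be smooth in $u_J$, with polynomially bounded derivatives of order at most two. Let $\xi(u_J)\in\mathbb R^J$ and $\Xi(u_J)\in\mathbb R^{J\times J}$ have polynomial entries of degree at most $4$. Then*

$$|\mathbb E\langle\nabla h,\xi\rangle|\lesssim\sigma_k^{-1/2}\|h\|_{L^2}\|\xi\|_{L^2},\qquad |\mathbb E\langle\nabla^2h,\Xi\rangle|\lesssim\sigma_k^{-1}\|h\|_{L^2}\|\Xi\|_{L^2}.$$

**Proof** Rescale $u_J$ to a standard Gaussian $g$. This accounts for the powers of $\sigma_k$. For a polynomial field $\eta$ of degree at most $p$, set $\nabla^*\eta=\langle g,\eta\rangle-\operatorname{div}\eta$, which has degree at most $p+1$. Gaussian integration by parts gives $\mathbb E\langle\nabla h,\eta\rangle=\mathbb E[h\nabla^*\eta]$ and

$$\mathbb E(\nabla^*\eta)^2=\mathbb E\|\eta\|^2+\mathbb E\operatorname{tr}\big((\nabla\eta)^2\big)\le(p+1)\mathbb E\|\eta\|^2.$$

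The last step uses $\mathbb E\|\nabla\eta\|_F^2\le p\,\mathbb E\|\eta\|^2$, which follows from the Hermite expansion. Cauchy–Schwarz gives the first claim. For the second, apply $\nabla^*$ to each row of $\Xi$ and then to the resulting vector field. ∎

**Lemma 7 (Test field)** *Let $Q$ be the projector onto a fixed subspace $H$ as in Lemma 5. Define*

$$\xi(u)=\|Qu\|^2Q\Lambda u-\langle Qu,Q\Lambda u\rangle Qu,\qquad \psi(u)=\langle\Lambda u,\xi(u)\rangle.$$

*Then $\|\xi\|_{L^2}\lesssim\lambda_k(k\sigma_k)^{3/2}$ and $\mathbb E\psi\asymp\|\psi\|_{L^2}\asymp(k\lambda_k\sigma_k)^2$.*

**Proof** The upper bounds follow from $\|\xi\|\le\lambda_k\|u_J\|^3$ and $|\psi|\le\lambda_k^2\|u_J\|^4$. It remains to bound $\mathbb E\psi$ from below. Let $(v_i)$ be an orthonormal eigenbasis of the compression of $\Lambda$ to $H$. Lagrange's identity gives

$$\psi=\|Qu\|^2\|Q\Lambda u\|^2-\langle Qu,Q\Lambda u\rangle^2=\sum_{i<j}(u^\top C_{ij}u)^2,$$

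where $C_{ij}$ is the symmetric part of $(v_iv_j^\top-v_jv_i^\top)\Lambda$. This matrix is supported on $J\times J$, and $v_i^\top C_{ij}v_j=(\mu_j-\mu_i)/2$. Hence

$$\mathbb E(u^\top C_{ij}u)^2\ge\operatorname{Var}(u^\top C_{ij}u)\gtrsim\sigma_k^2\|C_{ij}\|_F^2\gtrsim\sigma_k^2(\mu_i-\mu_j)^2.$$

Sum over $i<j$ and apply Lemma 5. ∎

## Appendix B. Lower bound for arbitrary classes

### B.1. Proof of Proposition 3

Let $\operatorname{Pdim}(\mathcal F)\le P$ and choose

$$\rho=\min\{\sigma_{2m}/2,\ P\sigma_k/(km)\}. \tag{B.1}$$

Define

$$q(u)=u^\top\Lambda u-\mathbb E[u^\top\Lambda u],\qquad \Delta=f_U(Uu+\sqrt\rho z)-q(u).$$

We have $q(u)=\mathbb E[f_U^*(x)\mid U,u]$. Subtracting variances gives

$$\|f_U^*(x)-q(u)\|_{L^2}^2=2\sum_{j\in I}\lambda_j^2\big(\sigma_j^2-(\sigma_j-\rho)^2\big)\lesssim\rho\,(k^{1-a}+m^{1-a}). \tag{B.2}$$

We bound $\|\Delta\|_{L^2}$ from below and then use (B.2) to return to $\delta$.

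**Step 1: Smoothing the subgraph.** Fix $L>0$. Let $\zeta\sim\mathcal N(0,1)$ be independent of everything else, with density $\varphi$. For $f\in\mathcal F$, set

$$G_f(v,t)=\rho^{-1/2}\,\mathbb E_{z,\zeta}\big[z\,\chi_f(v+\sqrt\rho z,\ t+L\zeta)\big]\in\mathbb R^I.$$

This is the gradient in $v_I$ of $\mathbb E_{z,\zeta}\chi_f(v+\sqrt\rho z,t+L\zeta)$. As a Gaussian convolution of a bounded function, the latter is smooth in $(v_I,t)$ with bounded derivatives. For fixed $U$, let

$$h(u)=\mathbb E_{z,\zeta}\,\chi_{f_U}\big(Uu+\sqrt\rho z,\ q(u)+L\zeta\big)\in[0,1].$$

For $\xi\in\mathbb R^J$ we have $U\xi\in\mathbb R^I$, so the chain rule gives

$$\langle\nabla h(u),\xi\rangle=\big\langle G_{f_U}(Uu,q(u)),U\xi\big\rangle-\frac2L\langle\Lambda u,\xi\rangle\,\mathbb E_z\varphi(\Delta/L). \tag{B.3}$$

**Step 2: Accuracy forces correlation.** Let $u_1,\dots,u_k$ be independent copies of $u$, independent of $U$ and $z$. Let $\Delta_\ell$ be the corresponding copies of $\Delta$. Let $Q_\ell$ project onto $\mathbb R^J\cap\{u_i:i\ne\ell\}^\perp$. Define $\xi_\ell$ and $\psi_\ell$ as in Lemma 7, with $Q=Q_\ell$ and $u=u_\ell$. Since $Q_\ell$ is independent of $u_\ell$, that lemma applies conditionally on the other points.

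The density $\varphi$ is $1$-Lipschitz. By Lemma 7, there is a constant $C_1$ such that every $L>C_1\|\Delta\|_{L^2}$ satisfies

$$\mathbb E[\psi_\ell\,\varphi(\Delta_\ell/L)]\ge\varphi(0)\mathbb E\psi_\ell-L^{-1}\|\psi_\ell\|_{L^2}\|\Delta\|_{L^2}\gtrsim(k\lambda_k\sigma_k)^2.$$

Fix such an $L$. Applying Lemma 6 conditionally on $U$ and the other points gives

$$|\mathbb E\langle\nabla h(u_\ell),\xi_\ell\rangle|\lesssim\lambda_k\sigma_kk^{3/2}.$$

Take expectations in (B.3), average over $\ell$, and replace $f_U$ by a supremum over the class. This yields

$$\frac{(k\lambda_k\sigma_k)^2}{L}\lesssim\lambda_k\sigma_kk^{3/2}+\frac Mk,\qquad M:=\mathbb E\sup_{f\in\mathcal F}\sum_{\ell=1}^k\big\langle G_f(Uu_\ell,q(u_\ell)),U\xi_\ell\big\rangle. \tag{B.4}$$

**Step 3: A rotation that fixes the base points.** Let $Q_0$ project onto $\mathbb R^J\cap\{u_1,\dots,u_k\}^\perp$. Almost surely,
$$Q_0=Q_\ell-\frac{Q_\ell u_\ell u_\ell^\top Q_\ell}{\|Q_\ell u_\ell\|^2},\qquad\text{and so}\qquad \xi_\ell=\|Q_\ell u_\ell\|^2\,Q_0\Lambda u_\ell.$$

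Thus every $\xi_\ell$ lies in $T:=\mathbb R^I\cap\{u_1,\dots,u_k\}^\perp$, and $\dim T\ge m$. Write $X=[\xi_1,\dots,\xi_k]$ and $Y=\Pi_J[u_1,\dots,u_k]$. The formula for $\xi_\ell$ gives $\|X\|_{\rm op}\le\lambda_k\|Y\|_{\rm op}^3$. The standard bound on the norm of a Gaussian matrix [19, Chapter 4] then gives

$$\mathbb E\|X\|_{\rm op}\lesssim\lambda_k(k\sigma_k)^{3/2}. \tag{B.5}$$

Conditionally on the points, let $V$ be Haar on $O(T)$ and independent of $U$. Then $UV$ has the same law as $U$, and $UVu_\ell=Uu_\ell$ for every $\ell$. Let $\mathbf G_f$ be the matrix with columns $G_f(Uu_\ell,q(u_\ell))$. It follows that

$$M=\mathbb E\,\mathbb E_V\sup_{f\in\mathcal F}\langle U^\top\mathbf G_f,\,VX\rangle,$$

where $\mathbf G_f$ does not depend on $V$.

Condition on $U$ and the points. Let $\nu$ be the law of $(Uu_\ell+\sqrt\rho z,\ q(u_\ell)+L\zeta)$, with $\ell$ uniform in $[k]$. The coordinates $(z_i)_{i\in I}$ are orthonormal in $L^2$, so Bessel's inequality gives

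$$\|\mathbf G_f-\mathbf G_{f'}\|_F^2\le\frac k\rho\,\|\chi_f-\chi_{f'}\|_{L^2(\nu)}^2.$$

By (F2), the process $f\mapsto\langle U^\top\mathbf G_f,VX\rangle$ is centered, with sub-Gaussian increments of scale
$$C\|X\|_{\rm op}\sqrt{k/(\rho m)}\,\|\chi_f-\chi_{f'}\|_{L^2(\nu)}.$$
Now (F1) and (B.5) imply

$$\frac Mk\lesssim\lambda_k\sigma_kk^{3/2}\sqrt{\frac{P\sigma_k}{km\rho}}. \tag{B.6}$$

**Step 4: Conclusion.** By (B.1), the square root in (B.6) is at least $1$. Substituting into (B.4) gives $L^2\gtrsim k^2\lambda_k^2\sigma_km\rho/P$. This holds for every $L>C_1\|\Delta\|_{L^2}$, so

$$\|\Delta\|_{L^2}^2\gtrsim k^{2-a}m\rho/P.$$

The ratio of the right side of (B.2) to this quantity is

$$\frac P{k^2}\Big(\frac km+\Big(\frac km\Big)^a\Big)\le2c_1.$$

For small $c_1$, the triangle inequality therefore gives $\delta^2\gtrsim k^{2-a}m\rho/P$. Inserting (B.1) and using $s=a+\beta-1$ proves the proposition. ∎

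### B.2. Lower bound in Theorem 1

For $d_{\rm eff}\le P\le d^2$, define

$$k_*=\begin{cases}(P^{\bar\beta}/d_{\rm eff})^{1/(\beta+\bar\beta)},&a<1+\bar\beta,\\ \max\{1,P/d\},&a>1+\bar\beta,\end{cases}\qquad m_*=\begin{cases}d,&\beta<1,\\ P/k_*,&\beta>1.\end{cases}$$

Substitution in each case of (3.1) shows that $1\le k_*\le m_*\le d$ and

$$\Phi(P)=k_*^{1-a}d_{\rm eff}(k_*/P)^{\bar\beta}=k_*^{2-a}m_*^{1-\beta}/P\le k_*^{-s}. \tag{B.7}$$

The last inequality is an equality when $a<1+\bar\beta$.

With $t=\min\{a,1\}$, we also have $P\le k_*^2(m_*/k_*)^t$:

- If $\beta>1$, then $t=1$ and equality holds.
- If $\beta<1$ and $a>2$, then $t=1$ and $P\le k_*d$.
- If $\beta<1$ and $a<2$, then $P=k_*^2(d/k_*)^{1-\beta}$, and $t\ge1-\beta$ because $s>0$.

For a large constant $K$, choose

$$k=\lceil Kk_*\rceil,\qquad m=\max\{Ak,\lfloor rm_*/(2d)\rfloor\}.$$

Then $rm_*/(4d)\le m\le2AKm_*$, so $k^2(m/k)^t\ge KrP/(4d)$. Fix $K$ so that this is at least $P/c_1$. When $1\le P\le cd^2$, the ratio $k_*/d$ tends to zero with $c$, uniformly in $P$ and $d$. Hence $m\le r/2$ for small $c$. Proposition 3 applies with $k\asymp k_*$ and $m\asymp m_*$, and (B.7) gives $\mathcal R_{\rm all}(P)\gtrsim\Phi(P)$. ∎

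## Appendix C. Lower bound for linear models

For a linear space we compare Hessians instead of gradients, and one base point is enough.

**Proposition 8** *Under Assumption 1, there is $c_2>0$ such that, for integers $k,m,P\ge1$ with $Ak\le m\le r/2$ and $P\le c_2m^2(k/m)^{(1-2\alpha)_+}$,*

$$\mathcal R_{\rm lin}(P)\gtrsim k^{1-2\alpha}\min\{k^{-2\beta},\ m^{2-2\beta}/P\}.$$

**Proof** Use (A.1) with $\rho=\sigma_{2m}/2$. For $f$ of polynomial growth, the Hessian along $\mathbb R^I$ of $v\mapsto\mathbb E_zf(v+\sqrt\rho z)$ is

$$\mathsf H_f(v)=\rho^{-1}\mathbb E_z\big[f(v+\sqrt\rho z)(zz^\top-\Pi_I)\big].$$

For symmetric $B$ on $\mathbb R^I$ we have $\operatorname{Var}(z^\top Bz)=2\|B\|_F^2$. By duality,
$$\|\mathsf H_f(v)\|_F^2\le2\rho^{-2}\,\mathbb E_zf(v+\sqrt\rho z)^2.$$
The teacher has $\mathsf H_{f_U^*}=2U\Lambda_IU^\top$, where $\Lambda_I=\Pi_I\Lambda$. Therefore

$$\|\mathsf H_{f_U}(Uu)\|_{L^2}\le\sqrt2\,\delta/\rho+2\|\Lambda_I\|_F. \tag{C.1}$$

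The function $h(u)=\mathbb E_z(f_U-f_U^*)(Uu+\sqrt\rho z)$ satisfies $\|h\|_{L^2}\le\delta$ and

$$\nabla_I^2h(u)=U^\top\mathsf H_{f_U}(Uu)U-2\Lambda_I. \tag{C.2}$$

Let $Q$ project onto $\mathbb R^J\cap u^\perp$, let $\bar\mu=\operatorname{tr}(Q\Lambda)/(|J|-1)$, and put

$$\Xi(u)=\|u_J\|^4(Q\Lambda Q-\bar\mu Q).$$

Since $\|u_J\|^2Q=\|u_J\|^2\Pi_J-u_Ju_J^\top$, the entries of $\Xi$ are polynomials of degree at most $4$. The matrix $\Xi$ is symmetric, traceless and supported on $T=\mathbb R^I\cap u^\perp$. A direct bound and Lemma 5 give

$$\|\Xi\|_{L^2}\lesssim(k\sigma_k)^2\sqrt k\lambda_k,\qquad \mathbb E\langle\Lambda_I,\Xi\rangle=\mathbb E\Big[\|u_J\|^4\sum_i(\mu_i-\bar\mu)^2\Big]\gtrsim(k\sigma_k)^2k\lambda_k^2. \tag{C.3}$$

Let $\mathsf P$ be the Frobenius projector onto the span of $\{\mathsf H_f(Uu):f\in\mathcal F\}$. It has rank at most $P$ and depends only on $Uu$. Replacing $U$ by $UV$, with $V$ Haar on $O(T)$, leaves both $\mathsf P$ and the joint law of $(U,u)$ unchanged.

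The traceless symmetric matrices on $T$ form an irreducible representation of $O(T)$, of dimension at least $m^2/2$. By Schur's lemma, the second-moment operator of $V\Xi V^\top$ on this space is a multiple of the identity. Thus

$$\|\mathsf P(U\Xi U^\top)\|_{L^2}^2\le2Pm^{-2}\|\Xi\|_{L^2}^2. \tag{C.4}$$

Pair (C.2) with $\Xi$ and take expectations. Bound the left side by Lemma 6, conditionally on $U$. Since $\mathsf H_{f_U}(Uu)$ lies in the range of $\mathsf P$, the first term on the right is bounded using (C.1) and (C.4). Together with (C.3), this gives

$$\sqrt k\lambda_k\lesssim\frac\delta{\sigma_k}+\frac{\sqrt P}m\Big(\frac\delta\rho+\|\Lambda_I\|_F\Big).$$

Finally,
$$\|\Lambda_I\|_F^2\lesssim k^{1-2\alpha}+m^{1-2\alpha}\lesssim k\lambda_k^2(m/k)^{(1-2\alpha)_+}.$$
For small $c_2$, the term containing $\|\Lambda_I\|_F$ is absorbed into the left side. Solving for $\delta^2$ proves the claim. ∎

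**Lower bound in Theorem 4.** Put $\tau_0=d_{\rm eff}^2P^{-\bar\beta}\le1$. Take $k=1$ if $\alpha>1/2$, and $k=\lceil\tau_0^{-1/(2\beta)}\rceil$ if $\alpha<1/2$.

Suppose that $\beta<1$, and take $m=\lfloor r/2\rfloor$. Since $\tau_0^{-1/(2\beta)}=d(P/d^2)^{1/(2\beta)}$, the ratio $k/d$ tends to zero with $c$. Thus $Ak\le m$ for small $c$. For $\alpha>1/2$, the condition on $P$ in Proposition 8 follows from $P\le cd^2$. For $\alpha<1/2$, it follows from
$$P/d^2\le(k/d)^{2\beta}=(k/d)^{1-2\alpha}(k/d)^s.$$

Suppose that $\beta>1$, so that $\tau_0^{-1/(2\beta)}=\sqrt P$. Take $m=K\lceil\sqrt P\rceil$ for a fixed integer $K\ge\max\{A,1/c_2\}$. Then $m\ge Ak$ and $m^2(k/m)^{(1-2\alpha)_+}\ge KP$. Also $m\le r/2$ for small $c$.

In both cases $m^{2-2\beta}/P\asymp\tau_0$. Proposition 8 gives a lower bound of order $\tau_0$ if $\alpha>1/2$, and $\tau_0^{s/(2\beta)}$ if $\alpha<1/2$. This is $\Phi_{\rm lin}(P)$. ∎

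## Appendix D. Matching constructions

The next lemma is a weighted form of the range-finder estimate in [8].

**Lemma 9 (Gaussian sketch)** *Let $\Omega=\operatorname{diag}(\omega_i)\succ0$ and $N(\tau)=\sum_i\min\{1,\omega_i/\tau\}$. Let $Z$ be a standard Gaussian matrix with $m\ge N(\tau)+2$ columns. Then, for every vector $w$,*

$$\mathbb E\min_{v\in\mathbb R^m}\|\Omega^{1/2}(w-Zv)\|^2\le\sum_iw_i^2\min\{\omega_i,\tau\}.$$

**Proof** Let $p$ be the number of indices with $\omega_i>\tau$, and let $Z_1,w_1$ be the restrictions to those rows. If $p=0$, take $v=0$. Otherwise take $v=Z_1^\top(Z_1Z_1^\top)^{-1}w_1$, so that the residual vanishes on these rows. The inverse Wishart mean gives $\mathbb E\|v\|^2=\|w_1\|^2/(m-p-1)$. The remaining rows of $Z$ are independent of $v$, so the expected error is

$$\sum_{\omega_i\le\tau}\omega_iw_i^2+\frac{\|w_1\|^2}{m-p-1}\sum_{\omega_i\le\tau}\omega_i.$$

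The last sum equals $\tau(N(\tau)-p)\le\tau(m-p-1)$. ∎

### D.1. Upper bound in Theorem 1

Write $x=UD^{1/2}g$ with $g$ standard Gaussian, and let $(e_i)$ be the standard basis. For real $m\ge0$, let $Q_m$ project onto the span of $\{D^{1/2}U^\top e_i:i\le\min(m,d)\}$. Then $\langle Q_me_j,g\rangle$ is a linear function of the coordinates $x_i$ with $i\le m$.

For $\Omega=D$, we have $N(\tau)\lesssim(d_{\rm eff}/\tau)^{1/\bar\beta}$. For $m\le d$, the first $\lfloor m\rfloor$ columns of $U^\top$ span a uniformly random subspace, as do the columns of a Gaussian matrix. Lemma 9 therefore gives

$$\sigma_j\,\mathbb E\|e_j-Q_me_j\|^2\lesssim\min\{\sigma_j,\ d_{\rm eff}m^{-\bar\beta}\}. \tag{D.1}$$

For $m<3$ this bound is trivial, and for $m\ge d$ its left side is zero.

Split $[r]$ into dyadic blocks $B_n=[n,2n)\cap[r]$, for $n=1,2,4,\dots$. Given numbers $m_n\ge0$, assign to each $j\in B_n$ the neuron $\lambda_j\sigma_j\langle Q_{m_n}e_j,g\rangle^2$. Choose the bias to center the output. This is a sparse student with at most $\sum_nnm_n$ weights, and its mask does not depend on $U$.

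With $S_n=\sum_{j\in B_n}\lambda_j\sigma_je_je_j^\top$, its risk is $\|\sum_n(S_n-Q_{m_n}S_nQ_{m_n})\|_F^2$. For a symmetric $S$ and a projector $Q$, the decomposition $S-QSQ=(S-QS)+Q(S-SQ)$ is orthogonal. Hence $\|S-QSQ\|_F^2\le2\|S-QS\|_F^2$, and (D.1) gives

$$\varepsilon_n^2:=\mathbb E\|S_n-Q_{m_n}S_nQ_{m_n}\|_F^2\lesssim\min\{n^{-s},\ n^{1-a}d_{\rm eff}m_n^{-\bar\beta}\}.$$

By Minkowski's inequality, the expected risk is at most $(\sum_n\varepsilon_n)^2$.

Let $\gamma=a/(1+\bar\beta)\neq1$, and let $k_*$ be as in Section B.2. By (B.7), the choice $m_n=(P/k_*)(k_*/n)^\gamma$ yields

$$nm_n=P\,(n/k_*)^{1-\gamma},\qquad \varepsilon_n^2\lesssim\Phi(P)\,(n/k_*)^{1-\gamma}. \tag{D.2}$$

- If $\gamma<1$, use this choice for $n\le k_*$ and set $m_n=0$ for $n>k_*$. The omitted blocks contribute $O(k_*^{-s/2})=O(\Phi(P)^{1/2})$ to $\sum_n\varepsilon_n$.
- If $\gamma>1$, use this choice for $n\ge k_*$ and set $m_n=d$ for $n<k_*$. These dense blocks have no error. They occur only when $k_*=P/d$, so they use at most $2P$ weights.

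In both cases, the terms in (D.2) decay geometrically as $n$ moves away from $k_*$. The network thus has expected risk $O(\Phi(P))$. Its parameter count and its pseudo-dimension are at most $C_0P$ for a constant $C_0\ge1$, by [1, Theorem 8.3].

The construction allows real $P$. If $P/C_0\ge d_{\rm eff}$, run it with $P/C_0$ in place of $P$, and use $\Phi(P/C_0)\asymp\Phi(P)$. Otherwise $\Phi(P)\asymp1$ and the zero predictor suffices. ∎

### D.2. Upper bound in Theorem 4

For bounded $P$ the zero predictor suffices, so assume that $P$ exceeds a large constant. Draw independent standard Gaussian elements $Z_1,\dots,Z_{P-1}$ of the space of symmetric matrices with the Frobenius inner product. Let $\mathcal F$ be spanned by $1$ and the functions $x^\top Z_ix$.

With the optimal constant term, the predictor $x^\top Bx-b$ has risk $\|\Sigma^{1/2}(B-U\Lambda U^\top)\Sigma^{1/2}\|_F^2$. This quadratic form is diagonal in the orthonormal basis
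$$\theta_i\theta_i^\top,\qquad(\theta_i\theta_j^\top+\theta_j\theta_i^\top)/\sqrt2\quad(i<j),$$
with weights $\sigma_i\sigma_j$. For each $U$, the $Z_i$ have standard Gaussian coordinates in this basis. Set $N_2(\tau)=\sum_{i\le j}\min\{1,\sigma_i\sigma_j/\tau\}$. If $N_2(\tau)\le P-3$, Lemma 9 gives

$$\mathbb E_Z\,\mathcal E(\mathcal F)\le\sum_{j\le r}\lambda_j^2\min\{\sigma_j^2,\tau\}\lesssim\tau^{\min\{1,s/(2\beta)\}}. \tag{D.3}$$

The last step splits the sum at $j=\tau^{-1/(2\beta)}$ and uses $\alpha\ne1/2$.

If $\beta<1$, then $N_2(\tau)\le(\operatorname{tr}\Sigma)^2/\tau$. Thus $\tau=Cd_{\rm eff}^2/P$ is admissible for a large constant $C$.

If $\beta>1$ and $\tau\le1$, summing first over $j$ gives

$$N_2(\tau)\lesssim\sum_i\min\{(\sigma_i/\tau)^{1/\beta},\ \sigma_i/\tau\}\lesssim\tau^{-1/\beta}\log(e/\tau).$$

Thus $\tau=C(\log(eP)/P)^\beta$ is admissible for a large constant $C$.

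Substituting these values in (D.3) gives the stated bounds on average over $Z$, and hence for at least one realization. ∎
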